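# Coverage Is Not Enough: Off-Policy Updates with Function Approximation and a Converse to the Policy Gradient Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tabular softmax actor reaches the optimal policy under any state density that covers the state space. Laroche and Tachet des Combes, who proved this, conjectured that coverage also suffices for expressive function approximators. We show that it does not, and we determine what is needed instead. Let $\kappa$ bound the condition number of the actor's tangent kernel, and let $\chi$ bound the mismatch between the update density and a discounted on-policy density. Entropy-regularized updates converge to the optimum if $(\sqrt\kappa-1)(\sqrt\chi-1)<2$, and can cycle forever if this product exceeds $2$. We then prove a converse to the policy gradient theorem: with three or more actions, the discounted on-policy densities are the only ones that work for all rewards and all expressive actors. Under off-policy or undiscounted densities, every loop of policies is approximated by an attracting cycle of some expressive actor. Finally, cycles occur for a log-linear actor with independent features, an exact critic, the uniform density and the uniform initial policy.

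## 1 Introduction

Policy gradient methods maximize the expected discounted return $\mathcal J$ by following [2]

$$\nabla_\theta\mathcal J=\sum_s\rho_\pi(s)\sum_a q_\pi(s,a)\nabla_\theta\pi(a|s),$$

where $\rho_\pi$ is the discounted state occupancy of the current policy. Implementations rarely use $\rho_\pi$. They draw states from a replay buffer, or from the current policy without discounting, and the resulting update is not a gradient.

Laroche and Tachet des Combes [1] justified this practice for tabular actors: any sequence of densities leads to the optimum if every state receives infinite total weight. Their agent, Dr Jekyll and Mr Hyde, uses a separate exploration policy to provide that coverage. With function approximation, the known failures rely on an actor that cannot tell two states apart [6, 7]. Section 3.1 of [1] conjectures that expressive networks avoid such failures, so that coverage is again enough.

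We study this conjecture under favorable assumptions. The critic is exact, the actor can move all its logits independently, and the density is bounded below. The conjecture is false even then. We find the sharp trade-off between generalization across states and departure from the on-policy density (Theorem 1). We characterize the densities that are safe for every expressive actor (Theorem 2), and show that the usual ones permit arbitrary cycles (Theorem 3). We also construct a failure for log-linear actors (Theorem 4) and transfer it to wide networks.

The paper is organized as follows. Section 2 states the results and positions them in the literature. Section 3 derives a safe way to use exploration data. Section 4 lists contributions and limitations. Appendix A collects standard facts, and Appendix B contains the proofs.

## 2 Theoretical analysis

We consider a finite MDP with states $\mathcal S$, actions $\mathcal A$, rewards $r$, transitions $p$ and discount $\gamma\in(0,1)$. Transition probabilities may sum to less than one, in which case the remainder is the probability of termination. For a temperature $\tau\ge0$, the values and the advantage are

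$$q_\pi=r+\gamma pv_\pi,\qquad v_\pi(s)=\sum_a\pi(a|s)\big(q_\pi(s,a)-\tau\log\pi(a|s)\big),$$

$$e_\pi(s,a)=q_\pi(s,a)-\tau\log\pi(a|s)-v_\pi(s).$$

A policy is *optimal* if it maximizes $v_\pi$ in every state. A policy of full support is optimal exactly when $e_\pi=0$.

We identify a policy of full support with its centered logits $z\in\mathcal Z=\{z:\sum_az(s,a)=0\ \forall s\}$. An *actor* is a smooth map $\theta\mapsto\zeta(\theta)\in\mathcal Z$ on a Euclidean space. Its *kernel* is $K(\theta)=D\zeta\,D\zeta^{\top}$. We study the update

$$\dot\theta=\sum_sd_t(s)\sum_ae_\pi(s,a)\nabla_\theta\pi(a|s).\tag{1}$$

For $\tau=0$ this is the update of [1] in continuous time. For $\tau>0$ it is the actor update of soft actor-critic [8]. We require the following throughout.

- **A1.** The critic is exact: $q_\pi$ is known.
- **A2.** The actor is *expressive*: the eigenvalues of $K(\theta)$ lie in a fixed compact subinterval of $(0,\infty)$.
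- **C3.** Each $d_t$ is a probability distribution with $d_t(s)\ge d_\bot>0$ for all $s$.

A2 excludes aliasing, and C3 implies the coverage conditions of [1]. A *density rule* is a smooth map $\pi\mapsto d_\pi$ that satisfies C3. An *attracting cycle* is a nonconstant periodic orbit whose nontrivial Floquet multipliers lie inside the unit circle. Such a cycle also traps the discrete update when the learning rates are small (Fact 4).

### 2.1 Convergence properties

An actor has *condition number at most $\kappa$* if every $K(\theta)$ does. The tabular softmax has $\kappa=1$.

For $\nu\in\mathbb R^{\mathcal S}$, let $\rho^\nu_\pi=(I-\gamma P_\pi^\top)^{-1}\nu$ be the discounted occupancy of $\pi$ started from $\nu$, where $P_\pi$ is the state transition matrix. The densities have *mismatch at most $\chi$* if, for one fixed $\nu$ and all $t$, the ratios $d_t(s)/\rho^\nu_{\pi_t}(s)$ are positive and within a factor $\chi$ of each other. The policy gradient has $\chi=1$. Under C3 the mismatch is always finite, as one sees by taking $\nu$ uniform.

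**Theorem 1 (Sharp condition for optimality).** *Let $\kappa,\chi\ge1$.*

*(i) Suppose $(\sqrt\kappa-1)(\sqrt\chi-1)<2$ and $\tau>0$. In every MDP, with any actor of condition number at most $\kappa$ and any densities of mismatch at most $\chi$, every solution of (1) converges to the optimal policy exponentially fast.*

*(ii) Suppose $(\sqrt\kappa-1)(\sqrt\chi-1)>2$ and $\tau\ge0$. There are an MDP, an actor of condition number at most $\kappa$ and a density rule of mismatch at most $\chi$ for which (1) has an attracting cycle of suboptimal policies.*

*Proof sketch.* The mismatch and the kernel each rotate the gradient by a bounded angle. The condition in (i) says that the two angles sum to less than $\pi/2$. The objective then increases, and a local gradient inequality keeps the logits bounded. When the angles sum to more, the available velocities can form a closed curve, and we build an actor that makes it attracting. ∎

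The tabular setting ($\kappa=1$) and the policy gradient ($\chi=1$) are the two axes of this region. As $\kappa$ grows, the tolerated mismatch shrinks to about $1+4/\sqrt\kappa$.

Part (ii) uses a specially chosen density. The next result shows that, once $\kappa$ is unrestricted, every density outside one family fails.

**Theorem 2 (Converse to the policy gradient theorem).** *Fix $p$, $\gamma$, $\tau\ge0$ and a density rule, with $|\mathcal A|\ge3$. Consider the condition*

- **C4.** *There is one $\nu\in\mathbb R^{\mathcal S}$ such that $d_\pi$ is a positive multiple of $\rho^\nu_\pi$ for every $\pi$.*

*If C4 holds and $\tau>0$, then (1) converges to the optimal policy for every reward, expressive actor and initialization. If C4 fails, then for almost every reward some expressive actor has an attracting cycle of suboptimal policies.*

*Proof sketch.* Any density $d_\pi$ is the occupancy of $\pi$ from an implied start vector $\mu_\pi$. If $\mu_\pi$ changes direction along a move that preserves all values, the hyperplanes orthogonal to the update are not integrable. There is then a closed curve that always makes an acute angle with the update, and a suitable actor follows it. ∎

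For the densities used in practice, the cycles can be arbitrary.

**Theorem 3 (The usual densities permit every cycle).** *Let $\tau\ge0$. Suppose there is no termination, and some state has three actions whose transition distributions are affinely independent. Consider a density rule of either form:*

*(a) $d_\pi=o\,d_H+(1-o)(1-\gamma)\rho_\pi^{p_0}$, with $o\in(0,1]$, $d_H$ a fixed distribution of full support and $p_0$ the initial distribution;*

*(b) $d_\pi=(1-\beta)p_0+\beta P_\pi^\top d_\pi$, with $\beta\in(\gamma,1]$.*

*For almost every reward the following holds. Given any continuous loop in $\mathcal Z$ and any $\varepsilon>0$, some expressive actor has an attracting cycle that follows the loop within $\varepsilon$, up to reparametrization. The actor can be chosen uniformly within $\varepsilon$ of the tabular actor $\zeta(\theta)=\theta$.*

Form (a) covers a fixed replay distribution and the mixture in the planning experiments of [1]. Form (b) covers undiscounted on-policy updates. For $\beta=1$ it is the stationary distribution. For $\beta<1$ it is the visit frequency in a task with discount $\gamma/\beta$ whose episodes stop with probability $1-\beta$ per step. The loop may alternate between nearly optimal and nearly pessimal policies.

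Changing the actor's loss does not repair a fixed density.

**Corollary 1 (No local loss is safe).** *Replace $\pi(\cdot|s)e_\pi(s,\cdot)$, the direction in which (1) pushes the logits of $s$, by any smooth function $G(z(s,\cdot),q_\pi(s,\cdot))$ that is not independent of $q$. For every fixed positive density on three or more states, some MDP and expressive actor have an attracting cycle of suboptimal policies.*

**Remark 1.** The positive results need $\tau>0$, because at $\tau=0$ even the true gradient can saturate on a wrong action. Take two states in which both actions terminate, with reward gaps $1$ and $1/4$. Let their logit differences be $z_1=\theta_1$ and $z_2=-2\theta_1+\theta_2$, and let the density be uniform. Write $\sigma$ for the logistic function, $u_1=\sigma'(z_1)$ and $u_2=\sigma'(z_2)/4$. Up to time scaling, $\dot z_1=u_1-2u_2$ and $\dot z_1+\dot z_2=3u_2-u_1$. On $\{0\le z_1\le-z_2\}$ we have $u_2\le u_1/4$. This region is therefore invariant, and $z_2\to-\infty$ from the origin.

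### 2.2 Log-linear actors and wide networks

The actors above are nonlinear and built for the purpose. We now consider standard ones, with two actions. Let $z_s$ be the logit difference in state $s$, and let $\Delta_s=(q_\pi(s,1)-q_\pi(s,0))/\tau$ be its soft-greedy target. We treat all updates

$$\dot\theta=\sum_sd(s)\,h(z_s,\Delta_s)(\Delta_s-z_s)\,\nabla_\theta z_s,\qquad h\text{ smooth and positive}.\tag{2}$$

Update (1) has $h=\tau\sigma'(z)$. Cross-entropy toward the soft-greedy policy and least-squares regression of the logits also have this form.

**Theorem 4 (A log-linear actor cycles under uniform coverage).** *For all $\tau>0$, $\gamma\in(0,1)$, $\varepsilon\in(0,1)$ and $h$, there are an MDP and linearly independent features $(\phi_s)$ with the following properties.*

1. *Episodes last at most three steps, and rewards lie in $[0,1]$. In one state $\star$, action $1$ pays $1$, action $0$ pays $0$, and both terminate.*
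2. *With $z_s=\langle\phi_s,\theta\rangle$, uniform $d$ and $\theta_0=0$, update (2) converges to an attracting cycle.*
3. *In each period $\pi(1|\star)$ falls below $\varepsilon$. For update (1), it is below $\varepsilon$ for at least a fraction $1-\varepsilon$ of the period.*

The optimal policy has $\pi(1|\star)=\sigma(1/\tau)$. By Theorem 1, the same actor reaches it from every initialization when trained with the true gradient for a uniform start.

*Proof sketch.* Near its optimum, a state's value is quadratic in its logit error. Upstream states turn these squares into arbitrary targets, and shared features carry their motion back downstream. We design a stable oscillator that needs only such feedback, and use it to drive $\star$. ∎

**Corollary 2 (Wide networks).** *Take the MDP of Theorem 4 for update (1), with uniform $d$. Let $z_s=m^{-1/2}\sum_{j\le m}c_j\tanh\langle u_j,x_s\rangle$, with all weights trained. Initialize the neurons in pairs that share $u_j\sim\mathcal N(0,I)$ and have $c_j=\pm1$. For every neighborhood of the cycle, there are inputs $(x_s)$ and constants $T,c>0$ such that, with probability tending to one as $m\to\infty$, the logits remain in that neighborhood throughout $[T,c\sqrt m]$.*

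The time needed to reach the optimum thus diverges with the width, although the kernel stays positive definite on this interval.

### 2.3 Related work

Global convergence of the tabular policy gradient is proved in [3, 4]. It is extended to general densities in [1], and to a learned critic in [5]. Nota and Thomas [6] show that the undiscounted update is not a gradient. They and Imani et al. [7] exhibit convergence to poor policies under aliasing. Under A2 every stationary point of (1) is optimal, so the failures here have a different cause.

For the true gradient with log-linear actors, Mei et al. [9] study conditions for global convergence in bandits. Chen, Šiška and Szpruch [10] prove linear convergence with entropy regularization under conditions on the features. Theorem 1(i) allows nonlinear actors and mismatched densities. Li, Zhang and Jiang [11] study offline optimization with parametric actors that cannot be updated state by state.

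The closest analogues concern critics: Baird's counterexample [12], the spiral of Tsitsiklis and Van Roy [13], and the condition of Brandfonbrener and Bruna [14] that relates conditioning to reversibility. All three involve bootstrapping, which is absent here.

Several tools are classical. The constant in Theorem 1 is the one that governs positivity of products of positive definite matrices [15]. Theorem 2 follows the logic of Carathéodory's accessibility argument in thermodynamics [16]. The curve in Theorem 1(ii) is an elementary case of Gromov's convex integration. The oscillator in Theorem 4 is modeled on Miller's frequency divider [17], and Corollary 2 uses lazy training [18].

## 3 How Dr Jekyll should use Mr Hyde

The agent of [1] trains its exploitation actor, Jekyll, directly on states collected by its exploration policy, Hyde. Theorems 3 and 4 show that this can fail outside the tabular setting, even when Hyde covers the state space perfectly.

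C4 indicates a repair. Suppose Hyde provides a fixed state distribution $\nu$ of full support. Hyde hands control to Jekyll at a state drawn from $\nu$, and Jekyll continues, stopping with probability $1-\gamma$ at each step. This is the restart scheme of Kakade and Langford [19]. The visited states have density $\bar\rho_\pi=\rho_\pi^\nu/\|\rho_\pi^\nu\|_1$, which satisfies C3 and C4.

A limited share $o$ of Hyde's own states may be added. Since $\bar\rho_\pi\ge(1-\gamma)\nu$, the density $o\nu+(1-o)\bar\rho_\pi$ has $\chi-1\le o/((1-o)(1-\gamma))$. As $\sqrt\chi-1\le(\chi-1)/2$, Theorem 1 gives convergence for $\tau>0$ whenever

$$\frac{o}{1-o}\le\frac{4(1-\gamma)}{\sqrt\kappa}.$$

## 4 Contributions and limitations

**Contributions.** Coverage, expressiveness and an exact critic do not make off-policy policy updates converge. We give the sharp trade-off between kernel conditioning and density mismatch, and the exact family of densities that is safe for all expressive actors. We also show that the failure occurs with log-linear actors and persists in wide networks.

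**Limitations and future work.** The equality case of Theorem 1 remains open. Our positive results are in continuous time, with constants that depend on the trajectory. The counterexamples are worst cases and do not show how often cycles occur in practice. Theorem 4 uses ill-conditioned features and $\tau>0$. We do not obtain log-linear cycles for $\tau=0$ or for undiscounted on-policy densities. Corollary 2 does not exclude escape after time $c\sqrt m$.

## References

[1] R. Laroche, R. Tachet des Combes. Dr Jekyll and Mr Hyde: the strange case of off-policy policy updates. NeurIPS, 2021.

[2] R. Sutton, D. McAllester, S. Singh, Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. NeurIPS, 1999.

[3] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.

[4] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.

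[5] S. Zhang, R. Tachet des Combes, R. Laroche. Global optimality and finite sample analysis of softmax off-policy actor critic under state distribution mismatch. JMLR, 2022.

[6] C. Nota, P. Thomas. Is the policy gradient a gradient? AAMAS, 2020.

[7] E. Imani, E. Graves, M. White. An off-policy policy gradient theorem using emphatic weightings. NeurIPS, 2018.

[8] T. Haarnoja, A. Zhou, P. Abbeel, S. Levine. Soft actor-critic. ICML, 2018.

[9] J. Mei et al. Ordering-based conditions for global convergence of policy gradient methods. NeurIPS, 2023.

[10] Z. Chen, D. Šiška, L. Szpruch. Global linear convergence of entropy-regularized softmax policy gradient beyond tabular MDPs. arXiv:2605.24939, 2026.

[11] X. Li, Y. Zhang, N. Jiang. Beyond state-wise mirror descent: offline policy optimization with parametric policies. arXiv:2602.23811, 2026.

[12] L. Baird. Residual algorithms. ICML, 1995.

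[13] J. Tsitsiklis, B. Van Roy. An analysis of temporal-difference learning with function approximation. IEEE Trans. Automatic Control, 1997.

[14] D. Brandfonbrener, J. Bruna. Geometric insights into the convergence of nonlinear TD learning. ICLR, 2020.

[15] K. Gustafson. The angle of an operator and positive operator products. Bull. AMS, 1968.

[16] C. Carathéodory. Untersuchungen über die Grundlagen der Thermodynamik. Math. Ann., 1909.

[17] R. L. Miller. Fractional-frequency generators utilizing regenerative modulation. Proc. IRE, 1939.

[18] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[19] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.

[20] R. Montgomery. *A Tour of Subriemannian Geometries, Their Geodesics and Applications.* AMS, 2002.

[21] N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. J. Differential Equations, 1979.

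[22] F. W. Wilson. Smoothing derivatives of functions and applications. Trans. AMS, 1969.

[23] A. Pinkus. Approximation theory of the MLP model in neural networks. Acta Numerica, 1999.

## A Notations and standard facts

Put $\omega(z)(s,a)=d(s)\pi(a|s)e_\pi(s,a)$. Update (1) then reads

$$\dot\theta=D\zeta^\top\omega(\zeta(\theta)),\qquad\dot z=K\omega.$$

We regard $\omega$ both as a vector field and as a 1-form on $\mathcal Z$, and write $\mathrm d$ for the exterior derivative. Let $g_s=\sum_ae_\pi(s,a)\,\mathrm d\pi(a|s)$. Differentiating the Bellman equation gives $g=(I-\gamma P_\pi)\,\mathrm dv_\pi$. Hence

$$\omega=\sum_sd_\pi(s)g_s=\sum_s\mu_\pi(s)\,\mathrm dv_\pi(s),\qquad\mu_\pi\doteq(I-\gamma P_\pi^\top)d_\pi.\tag{3}$$

The entries of $\mu_\pi$ sum to a number in $[1-\gamma,1]$.

Let $\varphi_\kappa=\arcsin\frac{\kappa-1}{\kappa+1}$. Since $\tan(\varphi_\kappa/2)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, the numbers $\varphi_\kappa+\varphi_\chi-\pi/2$ and $(\sqrt\kappa-1)(\sqrt\chi-1)-2$ have the same sign.

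**Fact 1 (Kantorovich; see [15]).** If $A$ is symmetric positive definite with condition number at most $\kappa$, the angle between $x\ne0$ and $Ax$ is at most $\varphi_\kappa$.

**Fact 2 (Chow–Rashevskii [20]).** On a connected open set where $\omega\wedge\mathrm d\omega\ne0$, the distribution $\ker\omega$ is bracket generating. Any two points are therefore joined, within the set, by finitely many integral curves of vector fields tangent to $\ker\omega$.

**Fact 3 (Persistence).** Suppose $\dot x=f(x)$ has an attracting cycle whose basin contains $x_0$.

(a) The same holds for every field sufficiently $C^1$-close to $f$ on compact sets.

(b) (Tikhonov–Fenichel [21].) Suppose $f(x)=F(x,Z(x))$, where $Z$ is smooth and $Z(x)$ is a hyperbolic, globally attracting equilibrium of $\dot z=k(x,z)$. For any $z_0$ and all large $\Lambda$, the smooth system $\dot x=F(x,z)$, $\dot z=\Lambda k(x,z)$ has an attracting cycle whose basin contains $(x_0,z_0)$.

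In both cases the periodic solution and its period tend to the unperturbed ones, with $z-Z(x)\to0$ in (b).

**Fact 4 (Trapping).** For $f$ and $x_0$ as in Fact 3 and any neighborhood of the cycle, there are $\eta,T>0$ and a compact set $C$ with the following property. Every curve from $x_0$ that satisfies $|\dot x-f(x)|\le\eta$ while in $C$ stays in $C$, and lies in the neighborhood from time $T$ on. This follows from a smooth proper Lyapunov function on the basin [22]. It applies to Euler polygons with small steps.

## B Proofs

### B.1 Three lemmas

**Lemma 1 (From curves to actors).** *Let $\omega$ be a smooth vector field on $\mathcal Z$. Let $\Gamma$ be a smooth embedded closed curve along which $\omega$ is nonzero and makes an angle less than $\varphi_\kappa$ with the tangent. There is an expressive actor $\zeta:\mathcal Z\to\mathcal Z$ of condition number at most $\kappa$, fixing $\Gamma$ pointwise and uniformly as close to the identity as desired, for which $\Gamma$ is an attracting cycle of $\dot\theta=D\zeta^\top\omega(\zeta(\theta))$.*

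*Proof.* Write points near $\Gamma$ as $\theta=\Gamma(u)+y$, with $y$ orthogonal to the unit tangent $\mathbf t=\mathbf t(u)$. On $\Gamma$, write

$$\omega/|\omega|=\sqrt{1-|b|^2}\,\mathbf t+b,\qquad b=b(u)\perp\mathbf t.$$

By hypothesis $\max|b|<\frac{\kappa-1}{\kappa+1}$. Define the linear map

$$F_bx=x-\langle b,x\rangle\Big(\mathbf t+\frac b{1+\sqrt{1-|b|^2}}\Big).$$

It fixes $b^\perp$, which contains $\mathbf t$, and sends $\mathbf n=b/|b|$ to $\sqrt{1-|b|^2}\,\mathbf n-|b|\mathbf t$. So the extreme eigenvalues of $F_b^\top F_b$ are $1\pm|b|$. Also, $F_b^\top\omega$ is a positive multiple of $\mathbf t$ on $\Gamma$.

Choose a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes beyond $\epsilon$, and has $|x\psi'(x)|\le\epsilon$. A slowly varying function of $\log x$ will do. Set

$$\zeta_0(\theta)=\theta+(F_{\psi(|y|)b}-I)y$$

in the tube $|y|\le\epsilon$, and $\zeta_0(\theta)=\theta$ elsewhere. We have $Dy=I-\mathbf t\mathbf t^\top+O(|y|)$ and $(F_{\psi b}-I)\mathbf t=0$. Therefore $D\zeta_0=F_{\psi b}+O(\epsilon)$ in the tube, and $D\zeta_0=F_b$ on $\Gamma$. For small $\epsilon$, the actor $\zeta_0$ is expressive with condition number below $\kappa$. Its update field $W_0$ is nonzero and tangent along $\Gamma$, so $\langle y,W_0\rangle\le C|y|^2$ near $\Gamma$.

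Now let $\zeta=\zeta_0-\frac L2\psi(|y|/\epsilon')|y|^2\mathbf t$. For fixed $L$, the correction tends to zero in $C^1$ as $\epsilon'\to0$, so the bounds on the kernel persist. The gradient of $|y|^2/2$ is $y$. Near $\Gamma$ the new update field is thus $W_0-L\langle\mathbf t,\omega\rangle y+O(|y|^2)$, and

$$\frac{\mathrm d}{\mathrm dt}\frac{|y|^2}2\le\big(C-L\langle\mathbf t,\omega\rangle\big)|y|^2+O(|y|^3).$$

Since $C$ does not depend on $L$, a large $L$ makes $\Gamma$ exponentially attracting. ∎

**Lemma 2 (Positive loops).** *Every continuous loop in the open set $\{\omega\wedge\mathrm d\omega\ne0\}$, constant loops included, is a uniform limit of smooth embedded closed curves $\Gamma$ with $\langle\omega,\Gamma'\rangle>0$.*

*Proof.* Call a piecewise smooth path *positive* if its velocity has positive inner product with $\omega$. Let $x,x'$ lie in an open ball contained in the set. By Fact 2, every point of the ball is reached from $x$ by following fields $X_1,\dots,X_k$ tangent to $\ker\omega$. Replacing each $X_i$ by $X_i+\eta\omega$, with $\eta>0$ small, gives a positive path with a nearby endpoint. So the points positively reachable from $x$ are dense in the ball.

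The points from which a positive straight segment leads to $x'$ form a nonempty open set. Hence a positive path joins $x$ to $x'$ inside the ball.

Cut the loop into arcs contained in small balls, and replace each arc by such a path. The resulting closed curve is Lipschitz, with $\langle\omega,\Gamma'\rangle\ge c>0$ almost everywhere. By uniform continuity of $\omega$, a fine mollification is smooth and positive. The dimension is at least $3$, so a $C^1$-small perturbation makes it embedded. ∎

By compactness, these curves satisfy the hypothesis of Lemma 1 for some finite $\kappa$.

**Lemma 3 (Non-integrability).** *Suppose $e_\pi(s,\cdot)\ne0$ for every $s$. Let $X$ be a tangent vector at $\pi$ with $g_s(X)=0$ for all $s$, such that the derivative $X\mu_\pi$ is not a multiple of $\mu_\pi$. Then $\omega\wedge\mathrm d\omega\neq0$ at $\pi$.*

*Proof.* The forms $g_s$ are nonzero and involve disjoint coordinates. So they are linearly independent, and so are the forms $\mathrm dv_\pi(s)$. All of them vanish on $X$. By (3), $\iota_X\omega=0$ and $\iota_X\mathrm d\omega=\sum_s(X\mu_\pi)(s)\,\mathrm dv_\pi(s)$. The latter is not a multiple of $\omega\ne0$. Hence $\iota_X(\omega\wedge\mathrm d\omega)=-\omega\wedge\iota_X\mathrm d\omega\ne0$. ∎

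### B.2 Proof of Theorem 1

**Part (i).** Let $J=\sum_s\nu(s)v_\pi(s)$ and $\rho_\pi=\rho_\pi^\nu$. By (3),

$$\nabla_zJ(s,a)=\rho_\pi(s)\pi(a|s)e_\pi(s,a).$$

Thus $\dot z=KM\nabla J$, where $M$ multiplies the block of state $s$ by $d_t(s)/\rho_{\pi_t}(s)$. We have $\|\nu\|_1/2\le\|\rho_\pi\|_1\le\|\nu\|_1/(1-\gamma)$. With C3 and the mismatch bound, this keeps $M$ and $\rho_{\pi_t}$ bounded above and away from zero.

By Fact 1, the angle between $K\nabla J$ and $M\nabla J$ is at most $\varphi_\kappa+\varphi_\chi<\pi/2$. So there are $c,C>0$ with

$$\dot J\ge c|\nabla J|^2,\qquad|\dot z|\le C|\nabla J|.\tag{4}$$

*The policy converges.* Both $J$ and $\nabla J$ extend continuously to the compact set of all policies. By (4), $|\nabla J|^2$ is integrable and uniformly continuous in time, so it tends to zero. Every limit point $\bar\pi$ therefore has $e_{\bar\pi}=0$ on its support. Its value solves the soft Bellman optimality equation of the MDP restricted to that support, and this equation has a unique solution. There are thus finitely many limit points. The limit set is connected, so $\pi_t\to\bar\pi$.

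*The limit has full support.* Write $\pi=\pi_t$ and $\delta_t=J(\bar\pi)-J(\pi)\ge0$. The performance difference identity, together with $\sum_a\pi e_\pi=0$, gives

$$\delta_t=\sum_s\rho_{\bar\pi}(s)\Big[\sum_a(\bar\pi-\pi)(a|s)\,e_\pi(s,a)-\tau\,\mathrm{KL}\big(\bar\pi(\cdot|s)\,\|\,\pi(\cdot|s)\big)\Big],$$

where $\rho_{\bar\pi}=\lim\rho_{\pi_t}\ge0$. Outside the support of $\bar\pi$ we have $e_\pi\to+\infty$, so those terms of the inner sum are eventually negative.

Let $E_t$ be the maximum of $|e_\pi|$ on the support. By Pinsker's inequality, each bracket is eventually at most $\max_x(xE_t-\tau x^2/2)=E_t^2/(2\tau)$. On the support, $\pi$ is bounded below, so $E_t=O(|\nabla J|)$. Hence $\delta_t=O(|\nabla J|^2)$.

By (4), $\delta_t$ decays exponentially, and $\int_t^{t+1}|\dot z|\le C\sqrt{\delta_t/c}$. So $z_t$ converges exponentially to a finite limit. Then $\bar\pi$ has full support and $e_{\bar\pi}=0$, so it is optimal.

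**Part (ii).** Choose integers $N\ge3$ and $j\ge1$ such that $\chi'=(N-j)/j$ lies in $(1,\chi]$ and $\varphi_\kappa+\varphi_{\chi'}>\pi/2$. Take $N$ states, each with two terminating actions that pay $1$ and $0$. Let $\nu$ be uniform, so $\rho^\nu_\pi=\nu$. Identify $\mathcal Z$ isometrically with $\mathbb R^N$. At $z=0$ the gradient is a positive multiple of $\mathbf 1$.

For a set $E$ of $j$ states, let $M_E$ be diagonal with entries $\chi'$ on $E$ and $1$ elsewhere. The angle between $M_E\mathbf 1$ and $\mathbf 1$ has cosine $2\sqrt{\chi'}/(1+\chi')$, so it equals $\varphi_{\chi'}$. The component of $M_E\mathbf 1$ orthogonal to $\mathbf 1$ is a positive multiple of $x_E=\mathbf 1_E-\frac jN\mathbf 1$. Therefore

$$\angle(M_E\mathbf 1,x_E)=\pi/2-\varphi_{\chi'}<\varphi_\kappa.$$

The vectors $x_E$ sum to zero over the $N$ cyclic intervals $E$ of length $j$.

Let $O$ be the set of pairs $(M,x)$ with $M$ diagonal with entries in $[1,\chi]$, $x\ne0$ and $\angle(M\mathbf 1,x)<\varphi_\kappa$. It is relatively open. It is path connected, since $x$ can be moved linearly to $M\mathbf 1$.

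Fix a smooth loop in $O$ through the $N$ pairs $(M_E,x_E)$. Parametrize it so that it rests for unit time at each pair and travels for total time $\eta$. The mean of $x$ is then $O(\eta)$. For small $\eta$, subtracting this mean keeps the loop in $O$. Integrating $x$ now gives a closed immersed curve, which a $C^1$-small perturbation makes embedded.

Shrink this curve toward $z=0$. Then the angle between its tangent and $M\nabla J$ is below $\varphi_\kappa$. Extend $M$ from the curve to a smooth map on $\mathcal Z$ with entries in $[1,\chi]$, and let $d_\pi\propto M(z)\mathbf 1$. This rule has mismatch at most $\chi$, and $\omega$ is a positive multiple of $M\nabla J$. Lemma 1 provides the actor. Since $\omega\ne0$ on the cycle, its policies are suboptimal. ∎

### B.3 Proofs of Theorems 2 and 3 and Corollary 1

**Theorem 2.** Under C4 the mismatch is $1$, and Theorem 1(i) applies.

If C4 fails, then $\mu_\pi/\sum_s\mu_\pi(s)$ is not constant. So there are a policy $\pi$ and a tangent vector $X$, changing the policy in a single state $s_0$, such that $X\mu_\pi$ is not a multiple of $\mu_\pi$.

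For each $s$, choose $e(s,\cdot)\ne0$ with $\sum_a\pi(a|s)e(s,a)=0$. At $s_0$, also require $\sum_ae(s_0,a)\,X\pi(a|s_0)=0$. This is possible because $|\mathcal A|\ge3$. For the reward $r=e+\tau\log\pi$, we have $v_\pi=0$ and $e_\pi=e$. Lemma 3 gives $\omega\wedge\mathrm d\omega\ne0$ at $\pi$.

The form $\omega$ is affine in $r$. So $\omega\wedge\mathrm d\omega$ at $\pi$ is polynomial in $r$, and hence nonzero for almost every $r$. Apply Lemma 2 to the constant loop at $\pi$, and then Lemma 1. ∎

**Theorem 3.** Let $s_0$ be the state in the hypothesis. The tangent vectors that move probability among its three actions form a plane. This plane contains some $X\ne0$ with $g_{s_0}(X)=0$. By affine independence,

$$\xi=\sum_aX\pi(a|s_0)\,p(\cdot|s_0,a)\ne0.$$

In case (a), $X\mu_\pi=-o\gamma\,d_H(s_0)\xi\ne0$.

In case (b), $X\mu_\pi=(1-\gamma/\beta)Xd_\pi$. If $Xd_\pi$ were zero, differentiating the equation for $d_\pi$ would give $\beta d_\pi(s_0)\xi=0$. So again $X\mu_\pi\neq0$.

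Without termination, the entries of $\mu_\pi$ sum to $1-\gamma$, and those of $X\mu_\pi$ sum to zero. The two vectors are therefore not proportional. By Lemma 3, $\omega\wedge\mathrm d\omega\ne0$ wherever $e_\pi(s,\cdot)\ne0$ for all $s$.

Fix a smooth loop $(\pi_u)$ and a state $s$. The choice $r=e+\tau\log\pi_u$ shows that the affine map $r\mapsto e_{\pi_u}(s,\cdot)$ has rank $|\mathcal A|-1\ge2$. Its zero sets form a smooth one-parameter family of affine subspaces of codimension at least $2$, so their union is null.

Take the union over all states and over a countable dense family of smooth loops. For almost every $r$, every loop in the family lies in $\{\omega\wedge\mathrm d\omega\neq0\}$. Lemmas 2 and 1 conclude. ∎

**Corollary 1.** Now $\omega(s,\cdot)=d(s)G(z(s,\cdot),q_\pi(s,\cdot))$. Choose a point $(z_1,q)$, an action $a$ and a direction $X_1$ with $\langle\partial G/\partial q_a,X_1\rangle\ne0$ at that point. Let action $a$ in state $1$ lead to state $2$, and let every other action in every state terminate.

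In state $2$, choose rewards, logits and a direction $X_2$ with $X_2v_\pi(2)\neq0$. In state $3$, choose rewards and logits with $G\ne0$, and put $X_3=G$. In state $1$, use the logits $z_1$ and choose rewards so that $q_\pi(1,\cdot)=q$.

With $X_i$ acting on state $i$, we have $\mathrm d\omega(X_1,X_3)=\mathrm d\omega(X_2,X_3)=0$. On the other hand, $\mathrm d\omega(X_1,X_2)\ne0$ and $\omega(X_3)\ne0$. So $\omega\wedge\mathrm d\omega\ne0$ at this suboptimal policy, and Lemmas 2 and 1 give a cycle near it. ∎

### B.4 Proof of Theorem 4

Rescale time so that $h(0,0)=1$, and put $G_s=h(z_s,\Delta_s)(\Delta_s-z_s)$. Steps 1–3 build an ideal system with an attracting cycle. Step 4 realizes it as $\dot z=BG$, for an MDP and a triangular matrix $B$. Step 5 replaces $B$ by a kernel.

**Step 1: an oscillator.** For $k=1,2$, consider complex variables with

$$\dot W_k=(1+k^2)F_k-k^2W_k,\qquad\dot u_k=-u_k+\dot W_k,\qquad F_1=\frac{u_2\bar u_1}{|u_2\bar u_1|},\quad F_2=\frac{u_1^2}{|u_1^2|}.$$

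The transfer function from $F_k$ to $u_k$ is

$$H_k(\lambda)=\frac{(1+k^2)\lambda}{(\lambda+1)(\lambda+k^2)},\qquad\frac1{H_k(\lambda)}=1+\frac{\lambda+k^2/\lambda}{1+k^2}.$$

Since $H_k(\mathrm ik)=1$, there is a periodic solution with $u_k=F_k=e^{\mathrm ikt}$.

Divide the variables of index $k$ by $e^{\mathrm ikt}$. This solution becomes an equilibrium of an autonomous system on $\mathbb R^8$. Let $\alpha_k$ be the perturbation of the phase of $u_k$. The moduli of the $F_k$ are fixed, and their phases change by $\alpha_2-\alpha_1$ and $2\alpha_1$. The linearized transfer function from the phase of $F_k$ to $\alpha_k$ is

$$T_k(\lambda)=\tfrac12\big(H_k(\lambda+\mathrm ik)+H_k(\lambda-\mathrm ik)\big).$$

The open-loop eigenvalues are $-1\pm\mathrm ik$ and $-k^2\pm\mathrm ik$. The closed-loop characteristic polynomial is the open-loop one multiplied by

$$\Xi=1-T_1(2T_2-1).$$

On $\operatorname{Re}\lambda\ge0$, the formula for $1/H_k$ shows that $H_k$ lies in the closed disc with diameter $[0,1]$. So does the average $T_k$. Hence $|2T_2-1|\le1$ and $|T_1|\le1$. Equality in the latter requires $H_1(\lambda+\mathrm i)=H_1(\lambda-\mathrm i)=1$, which forces $\lambda=0$. Finally, $T_k'(0)=-2/(1+k^2)$ gives $\Xi'(0)=9/5$.

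So $0$ is a simple eigenvalue, and the other seven have negative real part. The periodic solution is an attracting cycle.

**Step 2: feedback through squares.** Identify $\mathbb C^2$ with $\mathbb R^4$. Let $\ell_1,\dots,\ell_4$ be the coordinates and $\ell_5,\dots,\ell_{10}$ their pairwise sums. Their squares span all quadratic forms. So there are linear maps $P,Q:\mathbb R^{10}\to\mathbb C$ that send $(\ell_m(u)^2)_m$ to $u_2\bar u_1$ and $u_1^2$. Put

$$\Phi_1+\mathrm i\Phi_2=2P/|P|,\qquad\Phi_3+\mathrm i\Phi_4=\tfrac54Q/|Q|,\qquad(b_1,\dots,b_4)=(1,1,4,4).$$

With $x^2=(x_m^2)_{m\le10}$, consider

$$\dot w_i=b_i\big(\Phi_i(x^2)-w_i\big),\qquad\dot x_m=-x_m+\ell_m(\dot w_1,\dots,\dot w_4).\tag{5}$$

Each difference $x_m-\ell_m(x_1,\dots,x_4)$ decays at rate $1$. Where these differences vanish, (5) is the system of Step 1. So (5) has an attracting cycle, on which $P(x^2)=e^{\mathrm it}$.

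**Step 3: driving the state $\star$.** Let $R(y)=h(y,1/\tau)(1/\tau-y)$. Choose $c_0\in(0,1/\tau)$ such that $R'<0$ within distance $c_0$ of $1/\tau$. Take $M$ with $\sigma(1-M)<\varepsilon$.

For $|c|\le c_0$, let $Y_c$ be a smooth $2\pi$-periodic function that depends continuously on $c$. It equals $1/\tau+c$ on an interval $I$, equals $-M$ on an interval $I'$, and interpolates monotonically between them.

Suppose the complement of $I$ contributes little enough to $\oint R(Y_c)$ and $\oint R'(Y_c)$. Then the first integral changes sign as $c$ varies, while the second stays negative. So some $Y=Y_c$ satisfies

$$\oint R(Y)\,\mathrm dt=0,\qquad\oint R'(Y)\,\mathrm dt<0.\tag{6}$$

For general $h$, we arrange this by making the complement of $I$ short. For update (1), $R$ and $R'$ are bounded and vanish at $-\infty$. We can then fix $|I|=\varepsilon$, take $M$ large and make the transitions short, so that $I'$ occupies more than a fraction $1-\varepsilon$ of the period.

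By (6), $V(t)=Y(t)-\int_0^tR(Y)$ is periodic. Set $b_5=1$ and $\Phi_5=(V+V')(\arg P)$, and append to (5) the equations

$$\dot w_5=\Phi_5(x^2)-w_5,\qquad\dot y=R(y)+\dot w_5.\tag{7}$$

They have the periodic solution $(w_5,y)=(V,Y)$. The linearization is block triangular, with new multipliers $e^{-2\pi}$ and $\exp\oint R'(Y)<1$. The full system therefore has an attracting cycle.

Modify $\Phi$ away from this cycle so that it is smooth on $\mathbb R^{10}$. Since $Y$ changes sign, the cycle contains a point $(x^0,w^0,0)$.

**Step 4: the MDP.** We use two observations.

First, $\Delta_s$ can be made equal to any expression $b+\sum_ja_jv_\pi(j)/\tau$ in the values of later states, provided $\|a\|_1\le\gamma$ and $\tau|b|\le1$. Actions $1$ and $0$ lead to $j$ with probabilities $a_j^+/\gamma$ and $a_j^-/\gamma$, and pay $\tau b^+$ and $\tau b^-$.

Second, with $\mathrm{sp}(x)=\log(1+e^x)$,

$$v_\pi(s)=q_\pi(s,0)+\tau\,\mathrm{sp}(\Delta_s)-\tau\,\mathrm{KL}\big(\sigma(z_s)\,\|\,\sigma(\Delta_s)\big).\tag{8}$$

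The state $\star$ has logit $y$ and $G_\star=R(y)$. We introduce the other states in four successive perturbations. By Fact 3, each one preserves the attracting cycle and keeps the chosen initial point in its basin. Each parameter is fixed before the next is chosen.

*(a) Sensors.* Introduce ten states whose actions terminate, with $\Delta_m=-\delta x_m^0$, and put $x_m=(z_m-\Delta_m)/\delta$. As $\delta\to0$,

$$G_m/\delta\to-x_m,\qquad 8\delta^{-2}\,\mathrm{KL}\big(\sigma(z_m)\,\|\,\sigma(\Delta_m)\big)\to x_m^2,$$

in $C^1$ on compact sets. Fix a small $\delta$ and substitute these expressions for their limits in (5) and (7). By (8), each $\Phi_i$ is now evaluated at an affine function of $\mathbf v=(v_\pi(m)/\tau)_{m\le10}$.

*(b) Gates.* The functions $\mathrm{sp}(\langle a,\mathbf v\rangle+b)$ with $\|a\|_1\le\gamma$ and $\tau|b|\le1$ span a space that is $C^1$-dense on compact boxes. The argument is standard [23]. Finite differences in $a$ at $a=0$ approximate $\mathbf v^\alpha\,\mathrm{sp}^{(|\alpha|)}(b)$. No derivative of $\mathrm{sp}$ vanishes on an interval, so every monomial is approximated.

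Replace each $\Phi_i$ by such a finite combination. For each term $j$, add a state with $\Delta_j=\langle a_j,\mathbf v\rangle+b_j'$, where $b_j'$ is the bias of that term. For now, hold its logit at $z_j=\Delta_j$. By (8), the approximation of $\Phi_i$ is then an affine function $\hat\Phi_i$ of the values of gates and sensors.

*(c) Actuators.* Add five states with $\Delta_i=\delta'(\hat\Phi_i-w_i^0)$, which is feasible for small $\delta'$. Put $w_i=w_i^0+z_i/\delta'$, and impose

$$\dot z_i=b_iG_i,\qquad\dot z_m=G_m+\frac\delta{\delta'}\,\ell_m\big((b_iG_i)_{i\le4}\big),\qquad\dot y=G_\star+\frac{G_{i=5}}{\delta'},$$

where $i$ indexes actuators and $m$ indexes sensors. As $\delta'\to0$, $G_i/\delta'\to\hat\Phi_i-w_i$ in $C^1$ on compact sets. We therefore recover the previous system in the limit. Fix a small $\delta'$.

*(d) Gate dynamics.* Let the gates evolve by $\dot z_j=\Lambda G_j$ from $z_j=0$. Since $h>0$, the equilibrium $z_j=\Delta_j$ is hyperbolic and globally attracting. Fact 3(b) applies for large $\Lambda$.

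The chosen initial point is now $z=0$. Every trajectory of the MDP visits at most an actuator, a gate and a sensor. Call the actuators and gates *drivers*, and list them first. The system is

$$\dot z=BG,\qquad B=\begin{pmatrix}B_1&0\\B_2&I\end{pmatrix},$$

with $B_1$ diagonal and positive. Along the cycle, every driver has $|\Delta_s-z_s|$ as small as we wish, with $(z_s,\Delta_s)$ bounded. We may therefore assume that, for drivers,

$$\partial_z\big[h(z,\Delta)(\Delta-z)\big]<0\quad\text{along the cycle}.\tag{9}$$

**Step 5: features and uniform density.** For a large integer $N$, let

$$K_0=\begin{pmatrix}B_1&B_2^\top\\B_2&NI\end{pmatrix},\qquad D=\begin{pmatrix}I&0\\0&I/N\end{pmatrix}.$$

By the Schur complement criterion, $K_0$ is positive definite for large $N$. Also $K_0D\to B$. So the cycle, its attraction of $z=0$, and (9) persist for $\dot z=K_0DG$.

Replace each driver by $N$ identical copies, splitting incoming probabilities evenly. Let $E$ be the matrix that duplicates coordinates, so that $E^\top E=ND$. Let $\Pi$ be the orthogonal projector onto $(\operatorname{range}E)^\perp$. The matrix

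$$K=EK_0E^\top+\Pi$$

is positive definite. Take the rows of $K^{1/2}$ as features. With uniform density, (2) becomes $\dot z=KG$, up to time scaling.

The subspace $\operatorname{range}E$ is invariant and contains $0$. On it the dynamics are $\dot{\bar z}=NK_0DG$, which has the cycle. Transversally, $\Pi\dot z=\Pi G$. All copies of a driver share the same $\Delta$. So the linearization multiplies differences between their logits by the negative coefficient in (9), and these differences decay. The cycle is therefore attracting in the full space.

All perturbations can be made small enough to preserve the properties of $Y$ from Step 3. This proves the three claims. ∎

### B.5 Proof of Corollary 2

Let $x_s=\lambda\phi_s$. The network's kernel between $s$ and $s'$ is

$$\frac1m\sum_j\Big[\tanh\langle u_j,x_s\rangle\tanh\langle u_j,x_{s'}\rangle+c_j^2\tanh'\langle u_j,x_s\rangle\tanh'\langle u_j,x_{s'}\rangle\,\langle x_s,x_{s'}\rangle\Big].$$

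At initialization $z=0$, and the kernel converges in probability to its mean, which is $2\lambda^2(K+O(\lambda^2))$.

Apply Fact 4 to the logit dynamics of Theorem 4. It gives a tolerance $\eta$ with the following property. While the kernel divided by $2\lambda^2$ is within $\eta$ of $K$, the logits stay in a compact set, and they lie in the given neighborhood after a time $T$ independent of $m$. Take $\eta$ below the least eigenvalue of $K$. Fix $\lambda$ so that the initial error is below $\eta/2$ with probability tending to one.

While the logits stay in that compact set and all $|c_j|\le2$, each pair $(c_j,u_j)$ moves at speed $O(m^{-1/2})$. Each summand of the kernel is Lipschitz in $(c_j,u_j)$ on $|c_j|\le2$. The kernel therefore changes by $O(t/\sqrt m)$ up to time $t$. For a small constant $c$, neither the tolerance nor the bound on $|c_j|$ can be violated before time $c\sqrt m$. ∎
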